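\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\bmeta}{\boldsymbol{\eta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
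\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\variance}{\mathrm{variance}}
\newcommand{\EffectiveBias}{\mathrm{EffectiveBias}}
\newcommand{\EffectiveVar}{\mathrm{EffectiveVar}}
\newcommand{\Ebias}{\mathcal{E}_{\mathrm{bias}}}
\newcommand{\Ewin}{\mathcal{E}_{\mathrm{win}}}
\newcommand{\Eburn}{\mathcal{E}_{\mathrm{burn}}}
\newcommand{\Enoise}{\mathcal{E}_{\mathrm{noise}}}

\title{One Potential for the Burn-in Gap:\\
A Short Proof of Sharp Risk Bounds for Tail-Averaged SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhao2026} recently proved upper and lower bounds on the excess risk of tail-averaged stochastic gradient descent (SGD) in linear regression that match under a spectral feedback condition. We give a short, self-contained proof of both bounds. A random reflection of the initial point about the optimum reduces the problem to scalar second moments of one process, even for misspecified noise. We then exhibit a potential whose decrease in one step controls, from above and from below, the variance contributed by that step. Both bounds follow by telescoping. The initial potential is determined by a single function of the eigenvalue, and the value of this function at zero is the label-noise term. The proof needs no recursion for covariance operators, no Volterra inequality, and no lemma from earlier work. It keeps the original hypotheses, covers infinite dimension, and improves the constants $1/864$, $1/108$ and $1/216$ in the variance lower bound to $1/90$.
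\end{abstract}

\section{Introduction}\label{sec:intro}
A basic question about overparameterized learning is how the error of one pass of SGD depends on the data spectrum and on the starting point. In linear regression one can hope to answer it for each problem instance separately. A standard estimator in this setting is the tail average \citep{rakhlin2012,jain2018}, which waits for $s$ steps and then averages $N$ iterates:
\[
\overline{\wb}_{s:s+N}=\frac1N\sum_{t=s}^{s+N-1}\wb_t .
\]
\citet{zou2021} bounded its risk in terms of the eigenvalues of the data covariance $\Hb$, but their upper and lower bounds depend differently on the initial error along the leading eigenvectors. \citet[Theorems~4.1 and~4.2]{zhao2026} found the correct dependence. During the burn-in, gradient noise moves error between eigendirections, and error that reaches a slow direction is still present when averaging begins. Their bounds account for this transfer, and they match whenever a feedback coefficient $\chi_{s,N}$ stays below a constant less than one. The purpose of this paper is to prove these two theorems more simply.

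\paragraph{Where the Work Lies in the Existing Proof.}
The argument of \citet{zhao2026}, the only earlier proof that we know of, has three stages. First, the error is split into a bias process and a variance process, and a covariance identity is derived for each, by different methods. Second, two operator recursions are unrolled into Volterra inequalities, which are summed against weights to produce a bound that contains its own left-hand side. Third, three spectral functionals are estimated one at a time, with the help of two further lemmas.

\paragraph{Main Contributions.}
We replace each stage by a simpler device (see Table~\ref{tab:compare}).
\begin{itemize}
\item \textbf{One Centered Process:} If the initial error is given a random sign, the multiplicative and additive parts of the gradient noise become uncorrelated. One application of Pythagoras' theorem then replaces both covariance identities (Lemma~\ref{lem:process}).
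\item \textbf{One Potential for Both Bounds:} We weight the current error in each eigendirection by the variance it would generate in the remaining steps. A one-step identity for this potential gives the upper and the lower bound together (Lemma~\ref{lem:potential}). No second-moment recursion is unrolled.
\item \textbf{One Spectral Estimate:} The three variance terms all come from one function $p_0(\lambda)$, which we estimate uniformly in $\lambda$ by summing two geometric series (Lemma~\ref{lem:spectral}). Label noise is the case $\lambda=0$. The spectral cutoffs are used only to write down the final answer.
\end{itemize}

\paragraph{Notation.}
Vectors lie in a separable Hilbert space $\cH$ of finite or infinite dimension. We write $\Hb=\sum_i\lambda_i\vb_i\vb_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots>0$, and set $(\ub)_i=\la\vb_i,\ub\ra$ and $\norm{\ub}_{\Ab}^2=\la\ub,\Ab\ub\ra$. The operators $\Ib_{k:l}$, $\Hb_{k:l}$ and $\Hb^{-1}_{k:l}$ are the sums over $k<i\le l$ of $\vb_i\vb_i^\top$ with weights $1$, $\lambda_i$ and $\lambda_i^{-1}$, respectively. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $a_+=a\vee0$. Empty sums and empty maxima are zero, and $s^{-1}=\infty$ when $s=0$.

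\section{Related Work}\label{sec:related}
\paragraph{Averaged SGD for Least Squares.}
Iterate averaging is a classical tool of stochastic approximation \citep{polyak1992}. For least squares with a constant stepsize, it was analyzed by \citet{bach2013} and, with tail-averaging, by \citet{jain2018}. Our assumptions are those of \citet{zou2021}. The theorems proved here, including the form of the burn-in term and the coefficient $\chi_{s,N}$, are due to \citet{zhao2026}. We also take two steps from their proof: the martingale expansion of the average, which they apply to the bias process, and the restriction to the first half of the averaging window in the lower bound.

\paragraph{Scalar Analyses of SGD.}
\citet{varre2021} and \citet{meterez2025} follow only the diagonal of the iterate covariance in the eigenbasis of $\Hb$, as we do. The latter simplify the upper bound of \citet{zou2021} but do not close the burn-in gap. Scalar Volterra equations and inequalities for the risk appear in \citet{paquette2021} and \citet{li2025}, and \citet{jahn2026} and \citet{wan2026} derive such inequalities directly from martingale orthogonality. Treating label noise as a mode with vanishing eigenvalue is a known device in high-dimensional regression; see \citet[Section~3.1]{atanasov2025}.

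\paragraph{Potential Functions and Symmetrization.}
A quadratic cost-to-go computed backward in time is standard in linear-quadratic control \citep{bertsekas2017}, and symmetrization by a random sign is standard in probability. Our potential is the adjoint of the Volterra argument of \citet[Lemma~5.2]{zhao2026}, who credit the self-bounding idea to \citet{li2025}. It reaches the same intermediate bounds as their lemma, while comparing only consecutive iterates.

\section{Problem Setup and Preliminaries}\label{sec:setup}
Let $(\xb,y)$ be a random element of $\cH\times\mathbb{R}$, and let $L(\wb)=\frac12\EE(y-\la\wb,\xb\ra)^2$.

\subsection{Tail-Averaged Stochastic Gradient Descent}
Fix $\wb_0\in\cH$, a stepsize $\gamma>0$, and integers $s\ge0$ and $N\ge1$, and put $T=s+N-1$. On independent copies $(\xb_t,y_t)$ of $(\xb,y)$, SGD computes
\[
\wb_t=\wb_{t-1}+\gamma\bigl(y_t-\la\wb_{t-1},\xb_t\ra\bigr)\xb_t,\qquad t\ge1.
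\]
A bar over any sequence denotes its average over $s\le t\le T$. The output is $\overline{\wb}=\overline{\wb}_{s:s+N}$.

\subsection{Model Assumptions}
\begin{assumption}[Regularity]\label{ass:reg}
The operator $\Hb=\EE[\xb\xb^\top]$ is positive definite with $\tr(\Hb)<\infty$, and $L$ has a unique minimizer $\wb^*$, at which it is finite.
\end{assumption}
Write $\xi=y-\la\wb^*,\xb\ra$ and $\xi_t=y_t-\la\wb^*,\xb_t\ra$. Optimality of $\wb^*$ gives $\EE[\xi\xb]=\mathbf0$, and hence $L(\wb)-L(\wb^*)=\frac12\norm{\wb-\wb^*}_{\Hb}^2$.

\begin{assumption}[Fourth-Moment Upper Bound]\label{ass:alpha}
For some $\alpha>0$ and all $\Ab\succeq\mathbf0$, we have $\EE[\xb\xb^\top\Ab\xb\xb^\top]\preceq\alpha\tr(\Hb\Ab)\Hb$.
\end{assumption}
\begin{assumption}[Noise]\label{ass:noise}
For some $\sigma^2<\infty$, we have $\EE[\xi^2\xb\xb^\top]\preceq\sigma^2\Hb$.
\end{assumption}
The lower bound concerns the well-specified model
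\begin{equation}\label{eq:ws}
\xi\text{ is independent of }\xb,\qquad\EE\xi=0,\qquad\EE\xi^2=\sigma^2,
\end{equation}
in which Assumption~\ref{ass:noise} is an equality. It also needs one more moment condition.
\begin{assumption}[Fourth-Moment Lower Bound]\label{ass:beta}
For some $\beta>0$ and all $\Ab\succeq\mathbf0$, we have $\EE[\xb\xb^\top\Ab\xb\xb^\top]-\Hb\Ab\Hb\succeq\beta\tr(\Hb\Ab)\Hb$.
\end{assumption}

\subsection{Effective Bias and Effective Variance}
The error $\wb_t-\wb^*$ is the sum of the two sequences
\begin{align*}
\bmeta_t^{\bias}&=(\Ib-\gamma\xb_t\xb_t^\top)\bmeta_{t-1}^{\bias},&\bmeta_0^{\bias}&=\wb_0-\wb^*,\\
\bmeta_t^{\variance}&=(\Ib-\gamma\xb_t\xb_t^\top)\bmeta_{t-1}^{\variance}+\gamma\xi_t\xb_t,&\bmeta_0^{\variance}&=\mathbf0.
\end{align*}
As in \citet{zhao2026}, the results are stated for
\begin{align*}
\EffectiveBias&=\tfrac12\norm{\EE\,\overline{\bmeta}^{\bias}}_{\Hb}^2,\\
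\EffectiveVar&=\tfrac12\EE\norm{\overline{\bmeta}^{\bias}}_{\Hb}^2+\tfrac12\EE\norm{\overline{\bmeta}^{\variance}}_{\Hb}^2-\EffectiveBias.
\end{align*}

\section{Main Results}\label{sec:main}
For $0\le t\le T$ and $h\ge0$, let
\[
q_t(\lambda)=\frac1N\sum_{u=s\vee t}^T(1-\gamma\lambda)^{u-t},\qquad
F_t=\sum_i\lambda_i^2q_t(\lambda_i)^2,\qquad
k(h)=\sum_i\lambda_i^2(1-\gamma\lambda_i)^{2h}.
\]
The spectral feedback coefficient is
\begin{equation}\label{eq:chi}
\chi_{s,N}=\alpha\gamma^2\max_{1\le t<T}\frac1{F_t}\sum_{u=t+1}^Tk(u-t-1)F_u .
\end{equation}
Let $k^*=\max\{k:\gamma\lambda_k\ge1/N\}$ and $k^\dagger=\max\{k:\gamma\lambda_k\ge1/(s+N)\}$. With $\omega_j=(\wb_0-\wb^*)_j$ and $\db=(\Ib-\gamma\Hb)^s(\wb_0-\wb^*)$, define
\begin{align*}
\Ebias&=\frac1{\gamma^2N^2}\norm{\db}_{\Hb^{-1}_{0:k^*}}^2+\norm{\db}_{\Hb_{k^*:\infty}}^2,\\
\Ewin&=\frac{\norm{\db}_{\Ib_{0:k^*}}^2+N\gamma\norm{\db}_{\Hb_{k^*:\infty}}^2}{N\gamma}\Bigl(\frac{k^*}N+N\gamma^2\sum_{i>k^*}\lambda_i^2\Bigr),\\
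\Eburn&=\sum_{i,j}\min\Bigl\{\frac1{N^2},\gamma^2\lambda_i^2\Bigr\}\frac{\lambda_j\omega_j^2\bigl(1-\gamma(\lambda_i\wedge\lambda_j)\bigr)^{2(s-1)}}{s^{-1}\vee\gamma|\lambda_i-\lambda_j|},\\
\Enoise&=\frac{k^*}N+\gamma\sum_{k^*<i\le k^\dagger}\lambda_i+(s+N)\gamma^2\sum_{i>k^\dagger}\lambda_i^2 .
\end{align*}
The terms $\Ewin$ and $\Eburn$ measure the variance that the initial error generates during the averaging window and during the burn-in, respectively.

\subsection{Upper and Lower Bounds of Excess Risk}
\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{ass:reg}--\ref{ass:noise} hold, let $s\ge0$ and $N\ge1$, and suppose that $\gamma\le1/(2\lambda_1)$ and $\chi_{s,N}<1$. Then
\[
\EE L(\overline{\wb}_{s:s+N})-L(\wb^*)\le2\,(\EffectiveBias+\EffectiveVar),
\]
and the factor $2$ is not needed under \eqref{eq:ws}. Moreover,
\[
\EffectiveBias\le\frac12\Ebias,\qquad
\EffectiveVar\le\frac{\frac\alpha2(\Ewin+\Eburn)+\sigma^2\Enoise}{1-\chi_{s,N}}.
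\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let \eqref{eq:ws} and Assumptions~\ref{ass:reg}, \ref{ass:alpha} and~\ref{ass:beta} hold, let $s\ge0$ and $N\ge2$, and suppose that $\gamma\le1/(2\lambda_1)$. Then
\[
\EE L(\overline{\wb}_{s:s+N})-L(\wb^*)=\EffectiveBias+\EffectiveVar,
\]
and
\[
\EffectiveBias\ge\frac18\Ebias,\qquad
\EffectiveVar\ge\frac{\beta(\Ewin+\Eburn)+\sigma^2\Enoise}{90}.
\]
\end{theorem}

\subsection{Comparison with \texorpdfstring{\citet{zhao2026}}{Zhao et al. (2026)}}
Theorems~\ref{thm:upper} and~\ref{thm:lower} have the same hypotheses as Theorems~4.1 and~4.2 of \citet{zhao2026}, and imply them term by term. Their upper bound is stated with $\alpha$ in place of $\alpha/2$, although their proof also yields $\alpha/2$. Their lower bound has coefficients $\beta/864$, $\beta/108$ and $\sigma^2/216$ on $\Ewin$, $\Eburn$ and $\Enoise$. They also give stepsize rules that ensure $\chi_{s,N}\le1/2$ (their Proposition~4.3 and Corollary~4.4). These rules concern only the deterministic number \eqref{eq:chi}, and we neither use nor reprove them.

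\begin{table}[ht]
\centering\small
\caption{What each proof of Theorems~\ref{thm:upper} and~\ref{thm:lower} requires.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
\textbf{Stage}&\textbf{\citet{zhao2026}}&\textbf{This paper}\\
\midrule
Risk formula&A martingale expansion for the bias process, and two-time covariances for the variance process&One orthogonal expansion\\
Feedback&Two unrolled operator recursions, two Volterra inequalities and absorption; an operator comparison for the lower bound&One identity between steps $t-1$ and $t$, used for both bounds\\
Variance terms&Four estimates: window and burn-in, for the initial error and for label noise&One estimate of $p_0(\lambda)$\\
Auxiliary facts&Exponent halving, geometric convolution, positivity of super-operators, and a quoted risk decomposition&Inequality \eqref{eq:geo} for a geometric sum\\
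\bottomrule
\end{tabularx}
\end{table}

\section{Overview of Proof Techniques}\label{sec:overview}
The proof consists of three lemmas. We prove the central one, Lemma~\ref{lem:potential}, in this section. The other two are proved in Appendix~\ref{app:lemmas}, and the three are combined in Appendix~\ref{app:main}. From now on, Assumptions~\ref{ass:reg}--\ref{ass:noise} hold and $\gamma\lambda_1\le1/2$, as is the case in both theorems. We write $a_i=1-\gamma\lambda_i\in[1/2,1)$.

\subsection{Reflecting the Initial Point}
Under misspecification, the multiplicative and additive parts of the gradient noise can be correlated. Separating them by $(a+b)^2\le2a^2+2b^2$ at each step would double $\alpha$, and so would lose the range $1/2\le\chi_{s,N}<1$. However, the correlation is linear in the mean error, so it vanishes when the error is centered.

Let $\varepsilon$ be a uniform random sign, independent of the data, and set $\zb_t=\varepsilon\bmeta_t^{\bias}+\bmeta_t^{\variance}$. This is the error of SGD started at $\wb^*+\varepsilon(\wb_0-\wb^*)$, so
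\begin{equation}\label{eq:z}
\zb_t=(\Ib-\gamma\Hb)\zb_{t-1}+\gamma\bzeta_t,\qquad
\bzeta_t=(\Hb-\xb_t\xb_t^\top)\zb_{t-1}+\xi_t\xb_t .
\end{equation}
We keep track of the numbers
\[
m_{t,i}=\EE(\zb_t)_i^2,\qquad
n_{t,i}=\EE(\bzeta_t)_i^2,\qquad
r_t=\sum_i\lambda_im_{t,i},\qquad
\Delta_t=\gamma^2\sum_i\lambda_iq_t(\lambda_i)^2n_{t,i}.
\]
The next lemma identifies $\Delta_t$ as the variance that step $t$ contributes to the average.

\begin{lemma}[Reduction to Scalars]\label{lem:process}
These numbers are finite, and the following statements hold.
\begin{enumerate}
\item For $t\ge1$, we have $n_{t,i}\le\lambda_i(\alpha r_{t-1}+\sigma^2)$. Under \eqref{eq:ws} and Assumption~\ref{ass:beta}, we also have $n_{t,i}\ge\lambda_i(\beta r_{t-1}+\sigma^2)$.
\item For $t\ge1$, we have $m_{t,i}=a_i^2m_{t-1,i}+\gamma^2n_{t,i}$. Moreover, $2\,\EffectiveVar=\sum_{t=1}^T\Delta_t$.
\item The excess risk is at most $2\,(\EffectiveBias+\EffectiveVar)$. Under \eqref{eq:ws}, it is equal to $\EffectiveBias+\EffectiveVar$.
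\end{enumerate}
\end{lemma}

\subsection{A Potential for the Remaining Variance}
By Lemma~\ref{lem:process}(1), each unit of $r_{u-1}$ adds about $\gamma^2F_u$ to $\Delta_u$. If no further noise enters it, a unit present at time $t$ in a direction with eigenvalue $\lambda$ shrinks by the factor $(1-\gamma\lambda)^2$ in each step. This suggests giving it the weight
\[
p_t(\lambda)=\gamma^2\sum_{u=t+1}^T(1-\gamma\lambda)^{2(u-t-1)}F_u,\qquad0\le t\le T.
\]
Then $p_T=0$, and for $1\le t\le T$,
\begin{equation}\label{eq:p}
p_{t-1}(\lambda)=\gamma^2F_t+(1-\gamma\lambda)^2p_t(\lambda),\qquad\quad
\alpha\sum_i\lambda_i^2p_t(\lambda_i)\le\chi_{s,N}F_t .
\end{equation}
The inequality here restates the definition \eqref{eq:chi}. Label noise never shrinks, so its weight is $p_t(0)$. For $\kappa\in\{\alpha,\beta\}$, we therefore define the potential
\[
\Phi_t^\kappa=\kappa\sum_i\lambda_im_{t,i}\,p_t(\lambda_i)+\sigma^2p_t(0).
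\]
It is finite because $0\le p_t(\lambda_i)\le p_t(0)<\infty$.

\begin{lemma}[Two-Sided Potential Bound]\label{lem:potential}
If $\chi_{s,N}<1$, then $2\,\EffectiveVar\le\Phi_0^\alpha/(1-\chi_{s,N})$. Under \eqref{eq:ws} and Assumption~\ref{ass:beta}, we have $2\,\EffectiveVar\ge\Phi_0^\beta$, whatever the value of $\chi_{s,N}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $1\le t\le T$. Insert the recursion for $p_{t-1}$ into $\Phi_{t-1}^\kappa$ and the recursion for $m_{t,i}$ into $\Phi_t^\kappa$. The terms containing $a_i^2$ cancel, which leaves
\begin{equation}\label{eq:drop}
\Phi_{t-1}^\kappa-\Phi_t^\kappa=\gamma^2F_t(\kappa r_{t-1}+\sigma^2)-\kappa\gamma^2\sum_i\lambda_ip_t(\lambda_i)n_{t,i}.
\end{equation}
Take $\kappa=\alpha$. By Lemma~\ref{lem:process}(1) and \eqref{eq:p}, the subtracted term is at most $\chi_{s,N}\gamma^2F_t(\alpha r_{t-1}+\sigma^2)$. Using Lemma~\ref{lem:process}(1) once more,
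\[
\Phi_{t-1}^\alpha-\Phi_t^\alpha\ge(1-\chi_{s,N})\,\gamma^2F_t(\alpha r_{t-1}+\sigma^2)\ge(1-\chi_{s,N})\,\Delta_t .
\]
Take $\kappa=\beta$. The subtracted term is nonnegative, so the lower bound in Lemma~\ref{lem:process}(1) gives
\[
\Phi_{t-1}^\beta-\Phi_t^\beta\le\gamma^2F_t(\beta r_{t-1}+\sigma^2)\le\Delta_t .
\]
Sum over $t$, and use $\Phi_T^\kappa=0$ and $\sum_t\Delta_t=2\,\EffectiveVar$.
\end{proof}

\subsection{Evaluating the Initial Potential}
Since $m_{0,j}=\omega_j^2$, it remains to estimate the function $p_0$. Let $\mu_i=N^{-1}\wedge\gamma\lambda_i$ and
\[
\psi(\lambda)=\sum_i\mu_i^2\left[\frac{\bigl(1-\gamma(\lambda\wedge\lambda_i)\bigr)^{2(s-1)}}{s^{-1}\vee\gamma|\lambda-\lambda_i|}+\frac{(1-\gamma\lambda)^{2s}}{N^{-1}\vee\gamma\lambda}\right].
\]
Up to constants, $q_t(\lambda_i)$ is geometric in $t$ during the burn-in and flat on the first half of the averaging window. These two ranges give the two fractions in $\psi$.

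\begin{lemma}[Spectral Evaluation]\label{lem:spectral}
For $0\le t\le T$, let $\ell_t=N-(t-s)_+$. Then
\begin{equation}\label{eq:filter}
\frac{\mu_i\,a_i^{(s-t)_+}}{1+N/\ell_t}\le\gamma\lambda_iq_t(\lambda_i)\le\mu_i\,a_i^{(s-t)_+}.
\end{equation}
For every $\lambda\in[0,\lambda_1]$, we have $p_0(\lambda)\le\psi(\lambda)$, and $p_0(\lambda)\ge\psi(\lambda)/45$ if $N\ge2$.
\end{lemma}

\section{Conclusion}
The sharp risk bounds of \citet{zhao2026} follow from the one-step identity \eqref{eq:drop} and two geometric sums. The identity also explains their hypothesis. Each step spends some potential to pay for the variance it creates, and the new gradient noise returns at most a fraction $\chi_{s,N}$ of what was spent. Ignoring this return gives the lower bound, and allowing for it costs the factor $(1-\chi_{s,N})^{-1}$ in the upper bound.

\appendix
\section{Scalar Reduction and Spectral Evaluation}\label{app:lemmas}

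\subsection{Proof of Lemma~\ref{lem:process}}
\begin{proof}
\emph{Part 1.} For fixed $\ub\in\cH$, the variable $\la\xb,\ub\ra(\xb)_i$ has mean $\lambda_i(\ub)_i$. Hence
\begin{equation}\label{eq:fourth}
\EE\bigl((\Hb-\xb\xb^\top)\ub\bigr)_i^2=\EE\bigl[\la\xb,\ub\ra^2(\xb)_i^2\bigr]-\lambda_i^2(\ub)_i^2 .
\end{equation}
Take $\Ab=\ub\ub^\top$ in the fourth-moment assumptions and evaluate the quadratic forms at $\vb_i$. This shows that \eqref{eq:fourth} is at most $\alpha\lambda_i\norm{\ub}_{\Hb}^2$, and at least $\beta\lambda_i\norm{\ub}_{\Hb}^2$ under Assumption~\ref{ass:beta}. Likewise, $\EE[\xi^2(\xb)_i^2]\le\sigma^2\lambda_i$, with equality under \eqref{eq:ws}.

Suppose that $\zb_{t-1}$ is square integrable with mean zero, as $\zb_0$ is. It is independent of $(\xb_t,y_t)$, so the bounds just obtained apply to the two summands of $(\bzeta_t)_i$ in \eqref{eq:z}, with $r_{t-1}$ in place of $\norm{\ub}_{\Hb}^2$. The product of these summands is therefore integrable. Given $(\xb_t,y_t)$, it is a bounded linear function of $\zb_{t-1}$, so its mean is zero. Thus their second moments add, which proves Part~1 at time $t$. In particular, $\EE\norm{\bzeta_t}^2\le\tr(\Hb)(\alpha r_{t-1}+\sigma^2)<\infty$. If $\cF_{t-1}$ is generated by $\varepsilon$ and the first $t-1$ samples, then $\EE[\xb\xb^\top]=\Hb$ and $\EE[\xi\xb]=\mathbf0$ give
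\begin{equation}\label{eq:md}
\EE[\bzeta_t\mid\cF_{t-1}]=\mathbf0 .
\end{equation}
So $\zb_t$ is also square integrable with mean zero. Part~1 and finiteness follow by induction.

\emph{Part 2.} By \eqref{eq:md}, $(\bzeta_t)_i$ is orthogonal in $L^2$ to $(\zb_{t-1})_i$, which gives the recursion for $m_{t,i}$. Iterating \eqref{eq:z} and averaging, we obtain
\[
\overline{\zb}=q_0(\Hb)\zb_0+\gamma\sum_{t=1}^Tq_t(\Hb)\bzeta_t .
\]
In each coordinate the summands are orthogonal, again by \eqref{eq:md}. Since $\EE\bmeta_t^{\bias}=(\Ib-\gamma\Hb)^t(\wb_0-\wb^*)$, the first summand is $\varepsilon\,\EE\,\overline{\bmeta}^{\bias}$. Consequently,
\begin{equation}\label{eq:bias}
2\,\EffectiveBias=\sum_i\lambda_i\omega_i^2q_0(\lambda_i)^2,\qquad
\EE\norm{\overline{\zb}}_{\Hb}^2=2\,\EffectiveBias+\sum_{t=1}^T\Delta_t .
\end{equation}
On the other hand, averaging over $\varepsilon$ in the definition of $\zb_t$ gives
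\begin{equation}\label{eq:sym}
\EE\norm{\overline{\zb}}_{\Hb}^2=\EE\norm{\overline{\bmeta}^{\bias}}_{\Hb}^2+\EE\norm{\overline{\bmeta}^{\variance}}_{\Hb}^2=2\,(\EffectiveBias+\EffectiveVar).
\end{equation}
Comparing \eqref{eq:bias} and \eqref{eq:sym} proves Part~2.

\emph{Part 3.} The excess risk is $\frac12\EE[\norm{\overline{\zb}}_{\Hb}^2\mid\varepsilon=1]\le\EE\norm{\overline{\zb}}_{\Hb}^2$, so \eqref{eq:sym} gives the inequality. Under \eqref{eq:ws}, condition on $\xb_1,\dots,\xb_T$. Then $\overline{\bmeta}^{\bias}$ is fixed, while $\overline{\bmeta}^{\variance}$ is a linear combination of the centered variables $\xi_t$ with fixed coefficients. The cross term in $\frac12\EE\norm{\overline{\bmeta}^{\bias}+\overline{\bmeta}^{\variance}}_{\Hb}^2$ therefore vanishes, which gives the equality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spectral}}
\begin{proof}
For $x\in[0,1)$ and an integer $n\ge1$, the sum $G_n(x)=\sum_{h=0}^{n-1}(1-x)^h$ satisfies
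\begin{equation}\label{eq:geo}
\frac1{n^{-1}+x}\le G_n(x)\le\frac1{n^{-1}\vee x}.
\end{equation}
Indeed, $G_n\le n$ and $xG_n=1-(1-x)^n\le1$, while $G_n\ge n(1-x)^n=n(1-xG_n)$. For $n=0$, we read all three expressions in \eqref{eq:geo} as zero.

By definition, $\gamma\lambda_iq_t(\lambda_i)=a_i^{(s-t)_+}\cdot\frac{\gamma\lambda_i}NG_{\ell_t}(\gamma\lambda_i)$, where $1\le\ell_t\le N$. By \eqref{eq:geo}, the second factor is at most $\mu_i$ and at least $\bigl(\frac{N}{\ell_t}\cdot\frac1{\gamma\lambda_i}+N\bigr)^{-1}$. Both $1/(\gamma\lambda_i)$ and $N$ are at most $1/\mu_i$, so \eqref{eq:filter} follows.

Now let $a=1-\gamma\lambda\in[1/2,1]$, so that
\[
p_0(\lambda)=\sum_i\sum_{t=1}^Ta^{2(t-1)}\bigl(\gamma\lambda_iq_t(\lambda_i)\bigr)^2 .
\]
For the upper bound, apply \eqref{eq:filter} and extend the sum to $t=s+N$. For the lower bound, keep only the terms with $t\le s+\floor{N/2}$, for which $1+N/\ell_t\le3$. This gives
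\begin{equation}\label{eq:sandwich}
\frac19\sum_i\mu_i^2S_i(\floor{N/2})\le p_0(\lambda)\le\sum_i\mu_i^2S_i(N),
\end{equation}
where, with $\rho_i=(a\wedge a_i)/(a\vee a_i)$,
\[
S_i(n):=\sum_{t=1}^{s+n}a^{2(t-1)}a_i^{2(s-t)_+}=(a\vee a_i)^{2(s-1)}G_s(1-\rho_i^2)+a^{2s}G_n(1-a^2).
\]
Since $1-\rho_i=\gamma|\lambda-\lambda_i|/(a\vee a_i)$ and $a\vee a_i=1-\gamma(\lambda\wedge\lambda_i)\in[1/2,1]$, we have
\[
\gamma|\lambda-\lambda_i|\le1-\rho_i^2\le4\gamma|\lambda-\lambda_i|,\qquad
\gamma\lambda\le1-a^2\le2\gamma\lambda .
\]
By \eqref{eq:geo}, $S_i(N)$ is therefore at most the $i$-th bracket in $\psi(\lambda)$. If $N\ge2$, then $\floor{N/2}\ge N/3$, and \eqref{eq:geo} gives
\[
S_i(\floor{N/2})\ge\frac{(a\vee a_i)^{2(s-1)}}{s^{-1}+4\gamma|\lambda-\lambda_i|}+\frac{a^{2s}}{3N^{-1}+2\gamma\lambda},
\]
which is at least one fifth of the same bracket. Substituting into \eqref{eq:sandwich} completes the proof.
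\end{proof}

\section{Proofs of Main Theorems}\label{app:main}
\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
The statements about the excess risk are Lemma~\ref{lem:process}(3). For the others, note that $\mu_i=1/N$ for $i\le k^*$ and $\mu_i=\gamma\lambda_i$ for $i>k^*$. Thus $\Ebias=\sum_i\omega_i^2a_i^{2s}\mu_i^2/(\gamma^2\lambda_i)$. Inserting \eqref{eq:filter} with $t=0$ and $\ell_0=N$ into \eqref{eq:bias} gives
\[
\tfrac18\Ebias\le\EffectiveBias\le\tfrac12\Ebias .
\]

Next we express $\psi$ through the cutoffs. In $\sum_j\lambda_j\omega_j^2\psi(\lambda_j)$, the first fraction in $\psi$ contributes $\Eburn$ by definition. The second contributes
\[
\Bigl(\sum_i\mu_i^2\Bigr)\sum_j\frac{\lambda_j(\db)_j^2}{N^{-1}\vee\gamma\lambda_j}
=\Bigl(\frac{k^*}{N^2}+\gamma^2\sum_{i>k^*}\lambda_i^2\Bigr)\Bigl(\frac1\gamma\norm{\db}_{\Ib_{0:k^*}}^2+N\norm{\db}_{\Hb_{k^*:\infty}}^2\Bigr)=\Ewin .
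\]
At $\lambda=0$, we have $\psi(0)=\sum_i\mu_i^2\bigl(N+\min\{s,1/(\gamma\lambda_i)\}\bigr)$. Let $\tau_i$ be the point of $[N,N+s]$ nearest to $1/(\gamma\lambda_i)$. Then $\Enoise=\sum_i\mu_i^2\tau_i$ by the definition of the cutoffs, and $\tau_i\le N+\min\{s,1/(\gamma\lambda_i)\}\le2\tau_i$. Hence $\Enoise\le\psi(0)\le2\Enoise$.

Since $\Phi_0^\kappa=\kappa\sum_j\lambda_j\omega_j^2p_0(\lambda_j)+\sigma^2p_0(0)$, Lemma~\ref{lem:spectral} now gives
\[
\Phi_0^\alpha\le\alpha(\Ewin+\Eburn)+2\sigma^2\Enoise,\qquad
\Phi_0^\beta\ge\frac{\beta(\Ewin+\Eburn)+\sigma^2\Enoise}{45},
\]
the latter for $N\ge2$. Lemma~\ref{lem:potential} turns these into the stated bounds on $\EffectiveVar$.
\end{proof}

\end{document}
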